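# Smooth long-run distributions in the Rescorla–Wagner model with several cue patterns, uncertain outcomes, and slow learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are uncertain, a Rescorla–Wagner learner keeps fluctuating around the equilibria computed by Danks (2003). This paper studies the limiting distribution of the associative strengths when cases are presented independently. Consider any experiment with a constant background cue, at least two cue patterns, and at least one pattern whose outcome is uncertain. For every sufficiently small learning rate β, the limiting distribution has a density on the subspace in which the strengths move, with at least ⌊c/β⌋ continuous derivatives for some c > 0. The saliences are arbitrary positive numbers, and no exceptional learning rates are excluded. If the two outcomes have the same learning rate and the uncertain patterns span the design, the standardized density converges to a normal density, with all its derivatives, as β → 0. The proof rests on a spectral gap produced by competition between cue patterns. It does not apply to a single pattern, where the question contains the classical problem of Bernoulli convolutions.

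*Keywords:* Rescorla–Wagner model; Stationary distribution; Absolute continuity; Spectral gap

## 1. Introduction

The model of Rescorla and Wagner (1972), henceforth the R–W model, specifies how associative strengths change from one case to the next. Danks (2003) determined its equilibria, the strengths at which the expected change is zero. He also stressed that a learner generally reaches only a neighborhood of an equilibrium. If a fertilizer works on two plants out of three, then each new plant moves the learner's judgment, however many plants came before.

The long-run prediction of the model is therefore a probability distribution, and the equilibrium is its mean. We would like to know whether this distribution has a density, since otherwise the model gives no likelihood, in the usual sense, for the strengths of a well-trained learner. The answer is not obvious. Each trial applies one of finitely many affine maps, and such processes can converge to distributions carried by fractal sets of volume zero.

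One strand of earlier work concerns a single cue pattern. The R–W model then reduces to the linear model of Bush and Mosteller (1951), whose limiting distributions were studied by Karlin (1953). These include the Bernoulli convolutions, the laws of $\sum_k \pm\theta^k$, where slow learning corresponds to θ near 1. Erdős (1939) found singular examples with θ > 1/2. Solomyak (1995) proved that almost every θ in (1/2, 1) gives a density, and Shmerkin (2014) showed that the exceptions have dimension zero. Recent preprints give new singular examples and an infinite arithmetic criterion (OpenAI, 2026), and treat broad classes of algebraic parameters ("Absolute continuity," 2026). To my knowledge, it remains unknown whether every θ near 1 gives a density.

A second strand concerns higher dimensions. Lindenstrauss and Varjú (2016) obtained smooth densities for self-similar measures in dimension at least three, with contraction ratios near 1, when the rotation parts have a spectral gap. Kittle and Kogler (2024) gave a criterion for self-similar measures that uses a separation condition, usually verified through algebraic coefficients. Boutonnet, Ioana, and Salehi Golsefidy (2017) proved high-frequency spectral gaps for generators near the identity, again with algebraic entries. The R–W maps are not similarities, and their parameters are arbitrary real numbers.

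A third strand gives normal approximations for slow learning, in distribution (Norman, 1972) or in Wasserstein distance (e.g., Zhang & Xie, 2026). Such approximations are compatible with a singular distribution at every learning rate. Li and Wu (2026) obtain approximations in total variation for Gaussian regression errors, whereas the outcomes here are binary.

In this paper, I show that one uncertain outcome and a second cue pattern sharing the background suffice for a smooth density at *every* sufficiently small learning rate. The passage from a spectral gap to smoothness follows Lindenstrauss and Varjú. The new step is the gap itself, which is uniform in the learning rate and requires no arithmetic condition on the parameters. The appendix proves the key proposition and credits the ideas on which it draws.

## 2. The Rescorla–Wagner model

There are cues $C_0,\dots,C_n$ with saliences $\alpha_i>0$ and strengths $V_i$. A *pattern* is a vector $z\in\{0,1\}^{n+1}$ with $z_0=1$, so the background $C_0$ is always present. A *case* $\omega=(z,o)$ consists of a pattern and an outcome $o\in\{0,1\}$. Cases are drawn independently with probabilities $P(\omega)$, and those of probability zero are ignored. A pattern is *uncertain* if it occurs with both outcomes.

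After case ω, the strengths change by

$$\Delta V_i=\alpha_i\beta_\omega z_i\Big(\lambda o-\sum_j z_jV_j\Big),\tag{1}$$

where λ > 0, and $\beta_\omega$ is $\beta_1$ if $o=1$ and $\beta_2$ if $o=0$. I write $\beta_1=b_1\beta$ and $\beta_2=b_2\beta$, with $b_1,b_2>0$ fixed, and call β the learning rate. Constants may depend on the experiment and on every parameter except β.

Put $U_i=V_i/\sqrt{\alpha_i}$ and $u_\omega=u_z=(\sqrt{\alpha_i}\,z_i)_i$. Then Eq. (1) becomes

$$U\mapsto L_\omega U+c_\omega,\qquad L_\omega=I-\beta_\omega u_\omega u_\omega^T,\qquad c_\omega=\beta_\omega\lambda o\,u_\omega.\tag{2}$$

Let $\mathcal E$ be the span of the $u_z$, and let $d$ be its dimension. The component of $U$ orthogonal to $\mathcal E$ never changes, so I work in $\mathcal E$ throughout. When the equilibrium is unique, $\mathcal E$ is the whole space.

Take β small enough that $\beta_\omega|u_\omega|^2\le1/2$ for all ω. Then

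$$\tfrac12|\xi|\le|L_\omega\xi|\le|\xi|,\qquad E|L_\omega\xi|^2\le(1-c\beta)|\xi|^2\qquad(\xi\in\mathcal E)\tag{3}$$

for some $c>0$. Hence $c_{\omega_1}+L_{\omega_1}c_{\omega_2}+L_{\omega_1}L_{\omega_2}c_{\omega_3}+\cdots$ converges in mean square. Its law $\mu_\beta$ is the unique stationary distribution on $\mathcal E$, and the state converges to it in distribution from every starting point in $\mathcal E$. I call $\mu_\beta$ the *long-run distribution*. Taking expectations in Eq. (2) shows that its mean $U^*$ is an equilibrium in Danks's sense and does not depend on β.

## 3. The long-run distribution of the Rescorla–Wagner model

This section states the results and illustrates them. The derivations follow.

**Theorem 1.** *Suppose that the experiment has at least two patterns, at least one of which is uncertain. There are $\beta_0,c>0$ such that, for every $0<\beta<\beta_0$, the distribution $\mu_\beta$ has a density on $\mathcal E$ with at least $\lfloor c/\beta\rfloor$ continuous derivatives.*

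To describe the shape of the density, let $\varepsilon=\lambda o-u_z\cdot U^*$ be the prediction error at equilibrium, and define the following operators on $\mathcal E$:

$$\mathbf C=E[u_zu_z^T],\qquad \mathbf N=E[\varepsilon^2u_zu_z^T],\qquad \Sigma=\int_0^\infty e^{-s\mathbf C}\,\mathbf N\,e^{-s\mathbf C}\,ds.$$

**Theorem 2.** *Suppose in addition that $\beta_1=\beta_2=\beta$ and that the vectors $u_z$ of the uncertain patterns span $\mathcal E$. Let $U$ have law $\mu_\beta$. As β → 0, the density of $(U-U^*)/\sqrt\beta$ converges uniformly to the normal density with mean zero and covariance Σ. Each partial derivative also converges uniformly, and the laws converge in total variation.*

Consider the experiment of Spellman (1996) analyzed by Danks. Plants bloom with probability 1 given both a red and a blue liquid, 2/3 given red alone, 1/3 given blue alone, and 0 given neither. The equilibrium is $V=(0,2/3,1/3)$. Although only two patterns are uncertain, Theorem 1 shows that a sufficiently slow learner's three strengths have a smooth joint density.

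For Theorem 2, take one variable cue, with outcome probability 3/4 in its presence and 1/4 in its absence. Then $\mathbf N=\frac3{16}\mathbf C$, and so $\Sigma=\frac3{32}I$. The joint density of $(V_0,V_1)$ is asymptotically that of independent normal variables with means 1/4 and 1/2 and variances $3\alpha_i\beta/32$.

## 4. Derivation of the density

Write $e(t)=e^{2\pi it}$ and $\varphi(\xi)=\int e(\xi\cdot U)\,d\mu_\beta(U)$. Stationarity gives

$$\varphi(\xi)=\sum_\omega P(\omega)\,e(\xi\cdot c_\omega)\,\varphi(L_\omega\xi).\tag{4}$$

We need φ to decay at high frequencies. The obstacle is resonance: there might be a nearly invariant set of frequencies on which the phases in Eq. (4) fail to cancel. The following proposition, proved in the appendix, rules this out.

**Proposition 3.** *Fix $p_0,q_0,r_0>0$ with $q_0<p_0r_0$. Put $p=p_0\beta$, $q=q_0\beta^2$, $r=r_0\beta$, and*

$$A=\begin{pmatrix}1-p&0\\-1&1\end{pmatrix},\qquad B=\begin{pmatrix}1&-q\\0&1-r\end{pmatrix}.$$

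*Let β → 0 along a sequence, and let $\nu_\beta$ be Borel probability measures on the $(x,y)$-plane such that*

(i) *$\sup_D|\nu_\beta(gD)-\nu_\beta(D)|\to0$ for $g=A,B$, where $D$ ranges over Borel sets;*

(ii) *the distance from $y$ to the integers tends to zero in $\nu_\beta$-probability.*

*Then $\nu_\beta\{|y|>\exp(\beta^{-1/2})\}\to0$.*

Define unitary operators on $L^2(\mathcal E)$, and an average of them, by

$$(\pi_\omega f)(\xi)=(\det L_\omega)^{1/2}e(\xi\cdot c_\omega)f(L_\omega\xi),\qquad \Pi=\tfrac12I+\tfrac12\sum_\omega P(\omega)\pi_\omega.$$

Put $K=\exp(\beta^{-2/3})$.

**Lemma 4.** *Under the hypotheses of Theorem 1, there is δ > 0 such that $\|\Pi f\|_2\le(1-\delta)\|f\|_2$ for all sufficiently small β and all $f\in L^2(\mathcal E)$ supported in $\{|\xi|\ge K\}$.*

**Proof.** Otherwise there are a sequence β → 0 and unit vectors $f$, supported in $\{|\xi|\ge K\}$, with $\|\Pi f\|_2\to1$. Expanding the square shows that $\|\pi_\omega f-f\|_2\to0$ for every ω. The probability measures $\nu=|f|^2d\xi$ therefore satisfy

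$$\sup_D|\nu(L_\omega D)-\nu(D)|\le2\|\pi_\omega f-f\|_2\to0.\tag{5}$$

Choose an uncertain pattern, with vector $u$, and label its two cases 1 and 0 according to the outcome. The matrices $L_0$ and $L_1$ commute, and $c_0=0$. Thus

$$\pi_1\pi_0f=e(\xi\cdot v)\,\pi_0\pi_1f,\qquad v=c_1-L_0c_1=\beta_1\beta_2\lambda|u|^2u.$$

Both $\pi_1\pi_0f-f$ and $\pi_0\pi_1f-f$ tend to zero in $L^2$, so

$$\int|e(\xi\cdot v)-1|^2\,d\nu\to0.\tag{6}$$

Now choose a case $a$ with a different pattern, and set

$$y=v\cdot\xi,\qquad x=\beta_a(v\cdot u_a)(u_a\cdot\xi).$$

The maps $L_a$ and $L_1$ act on $(x,y)$ as $A$ and $B$, with

$$p=\beta_a|u_a|^2,\qquad q=\beta_a\beta_1(u_a\cdot u)^2,\qquad r=\beta_1|u|^2.$$

The shared background gives $q>0$. Distinct patterns give nonparallel vectors, so $q<pr$. By Eqs. (5) and (6), Proposition 3 applies to the law of $(x,y)$. Hence $|v\cdot\xi|\le\exp(\beta^{-1/2})$ with ν-probability tending to one.

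By Eq. (5), the same holds for $|v\cdot L_\omega\xi|$, for every ω. But

$$v\cdot\xi-v\cdot L_\omega\xi=\beta_\omega(v\cdot u_\omega)(u_\omega\cdot\xi),$$

and $\beta_\omega(v\cdot u_\omega)$ is a positive constant times $\beta^3$, again because of the background. Since the $u_\omega$ span $\mathcal E$, we obtain $|\xi|\le C\beta^{-3}\exp(\beta^{-1/2})<K$ with probability tending to one. This contradicts the choice of $f$. □

**Proof of Theorem 1.** Take $s\ge0$ and $K'>2K$. Let $f(\xi)=|\xi|^s\varphi(\xi)$ for $K\le|\xi|\le K'$, and let $f=0$ elsewhere. If $2K\le|\xi|\le K'$, then $K\le|L_\omega\xi|\le K'$ by Eq. (3). For such ξ, Eq. (4) gives

$$f=\Pi f+\tfrac12\sum_\omega P(\omega)(m_\omega-1)\pi_\omega f,\qquad m_\omega(\xi)=\Big(\frac{|\xi|}{|L_\omega\xi|}\Big)^s(\det L_\omega)^{-1/2}.$$

We have $1\le m_\omega\le\exp(C(s+1)\beta)$. So there is $c'>0$ such that $m_\omega\le1+\delta$ whenever β is small and $s\le c'/\beta$. Lemma 4 then yields

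$$\|f\|_2\le\|f1_{|\xi|<2K}\|_2+(1-\delta/2)\|f\|_2.$$

Rearranging and letting $K'\to\infty$, we find

$$\int_{|\xi|\ge K}|\xi|^{2s}|\varphi|^2\,d\xi\le\frac4{\delta^2}\int_{K\le|\xi|\le2K}|\xi|^{2s}|\varphi|^2\,d\xi\qquad(0\le s\le c'/\beta).\tag{7}$$

The right side is finite. By the Cauchy–Schwarz inequality, $|\xi|^k\varphi$ is integrable for $0\le k<c'/\beta-d/2$. Fourier inversion gives the theorem with $c=c'/2$. □

## 5. Derivation of the normal limit

Assume the hypotheses of Theorem 2. Then $\mathbf C$, $\mathbf N$, and Σ are positive definite.

Convergence in distribution follows from a standard argument, included for completeness. The variable $Z=(U-U^*)/\sqrt\beta$ is stationary under $Z\mapsto L_zZ+\sqrt\beta\,\varepsilon u_z$. Since $EZ=0$, Eq. (3) gives $E|Z|^2\le C$. Let $\psi(\eta)=Ee^{i\eta\cdot Z}$. Expanding the stationarity equation and using the equilibrium condition $E[\varepsilon u_z]=0$, we get

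$$(\mathbf C\eta)\cdot\nabla\psi(\eta)+\tfrac12(\eta^T\mathbf N\eta)\psi(\eta)=O(\sqrt\beta)$$

for each fixed η. The second-moment bound gives tightness and allows passage to any subsequential limit, where the right side is zero. Integrating along $s\mapsto e^{-s\mathbf C}\eta$ identifies the limit as $\exp(-\eta^T\Sigma\eta/2)$.

It remains to control the Fourier tails. Since $\beta_1=\beta_2$, Eq. (4) reads

$$\varphi(\xi)=\sum_zP(z)\chi_z(\xi)\varphi(L_z\xi),\qquad \chi_z(\xi)=E[e(\beta\lambda o\,u_z\cdot\xi)\mid z].$$

The uncertain patterns span $\mathcal E$, so there are $a,a_1>0$ such that

$$\sum_zP(z)|\chi_z(\xi)|\le1-a_1\beta^2|\xi|^2\qquad(|\xi|\le2a/\beta).$$

Let $G(\xi)=\exp(-a_2\beta\min(|\xi|,a/\beta)^2)$. We always have $G(L_z\xi)\le G(\xi)\exp(Ca_2\beta^2|\xi|^2)$, and $G(L_z\xi)=G(\xi)$ when $|\xi|>2a/\beta$. For a small fixed $a_2>0$, it follows that

$$\sum_zP(z)|\chi_z(\xi)|\,G(L_z\xi)\le G(\xi)\qquad\text{for all }\xi.$$

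Put $\xi_0=\xi$ and $\xi_t=L_{z_t}\xi_{t-1}$, with independent patterns $z_t$, and let $X_T=\prod_{t=1}^T|\chi_{z_t}(\xi_{t-1})|$. Iteration gives $|\varphi(\xi)|\le EX_T$ and $E[X_TG(\xi_T)]\le G(\xi)$. By Eq. (3), $G(\xi_T)\to1$ in probability. Hence $|\varphi|\le G$.

Now fix $k$, and consider $|\eta|^k|\varphi(\eta/\sqrt\beta)|$, writing $\xi=\eta/\sqrt\beta$. There are three regions:

- Where $|\xi|\le a/\beta$, this function is dominated by $|\eta|^ke^{-a_2|\eta|^2}$.
- Its integral over $a/\beta\le|\xi|\le2K$ is at most $CK^{k+d}e^{-a_2a^2/\beta}$.
- By Eq. (7) with $s=k+d$ and the Cauchy–Schwarz inequality, its integral over $|\xi|\ge2K$ is at most $CK^{k+2d}e^{-a_2a^2/\beta}$.

The last two bounds tend to zero because $\log K=\beta^{-2/3}$. Thus the Fourier transforms of $Z$ converge in $L^1$ with every polynomial weight. Fourier inversion gives uniform convergence of the densities and their derivatives, and Scheffé's lemma gives convergence in total variation. This proves Theorem 2. □

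## 6. Conclusion

In any experiment with independent cases, a constant background, at least two patterns, and an uncertain outcome, a sufficiently slow R–W learner has a smooth long-run density whose mean is an equilibrium. The cause is cue competition. Updates for overlapping patterns do not commute, and this destroys the resonances that obstruct the analysis of a single pattern. Several questions remain open:

1. The proof uses compactness and supplies no numerical value for $\beta_0$. Does a density exist at the learning rates usually fitted to data? Some restriction is needed, since a case with $\beta_\omega|u_\omega|^2=1$ places the state on a fixed hyperplane.
2. If all outcomes are deterministic but there is no perfect equilibrium in Danks's sense, the strengths still fluctuate. Does Theorem 1 extend to these experiments?
3. Does Theorem 2 have an analogue for $\beta_1\ne\beta_2$? Do the results extend to randomly chunked cases, or to augmented models that update absent cues?

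## Appendix

This appendix proves Proposition 3. Excluding nearly invariant measures on characters is the method used for relative property (T) by Burger (1991) and, over polynomial rings, by Shalom (1999). Lemma A.1 is related to Breuillard's (2011) height gap theorem. Its use of almost laws comes from Chen, Hurtado, and Lee (2021), and its general-position step is in the spirit of Abels, Margulis, and Soifer (1995). Lemma A.2 draws on the connection between directions in an exponent lattice and valuations (Bergman, 1971; Bieri & Strebel, 1980).

I use three known facts.

**(F1)** For every ε > 0, there is a nontrivial element $w$ of the free group on two letters such that $\|w(g,h)-I\|<\epsilon$, in operator norm, for all $g,h\in SU(2)$ (Thom, 2013).

**(F2)** If every element of a subgroup of $GL_2(\mathbb C)$ has eigenvalues of equal modulus, then the subgroup has a common eigenvector or is conjugate to a group of scalar multiples of unitary matrices (Beardon, 1983, Sections 4.3 and 5.1).

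**(F3)** A submultiplicative seminorm with $\|1\|=1$ on a commutative ring dominates a multiplicative seminorm with $|1|=1$ (Berkovich, 1990, Theorem 1.2.1, applied to the completion).

Regard β as an indeterminate. Let $\mathcal R\subset\mathbb R(\beta)$ be the ring generated over $\mathbb Z$ by the five elements $q$, $(1-p)^{\pm1}$, $(1-r)^{\pm1}$. Let $\Gamma\subset GL_2(\mathcal R)$ be the group generated by $A$ and $B$. Fix $\bar\beta>0$ with $p_0\bar\beta<1$ and $r_0\bar\beta<1$. Elements of $\mathcal R$ can be evaluated at any $\beta\in[0,\bar\beta]$.

A *place* is a multiplicative seminorm $|\cdot|_v$ on $\mathcal R$ with $|1|_v=1$. It induces an absolute value on the fraction field $F_v$ of $\mathcal R/\{f:|f|_v=0\}$, which we extend to an algebraic closure. By Ostrowski's theorem, a place is either ultrametric or a positive power of $|\chi(\cdot)|$ for a homomorphism $\chi:\mathcal R\to\mathbb C$.

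Let $H=H_v$ be the maximum of 1, $|2|_v$, and the values of $|\cdot|_v$ on the five generators. Then

$$|f+f'|_v\le H\max(|f|_v,|f'|_v),\qquad |f|_v\le H^{C_f}\quad(f\in\mathcal R),\tag{A.1}$$

with $C_f$ independent of $v$. For a vector or matrix, $\|\cdot\|_v$ denotes the largest absolute value of an entry.

**Lemma A.1.** *There are a nonzero $\tau\in\mathcal R$ vanishing at β = 0, and a finitely supported probability measure σ on $\Gamma\cap SL_2(\mathcal R)$ invariant under inversion, with the following property. At every place with $H>1$ and $\max(|\tau|_v,|2\tau|_v)\ge1$, every nonzero $\xi\in F_v^2$ satisfies*

$$\sigma\{g:\|g\xi\|_v>H^2\|\xi\|_v\}\ge0.99.$$

**Proof.** *Step 1: an element that is small where Γ does not expand.* At $\beta=\bar\beta$, each of $A$ and $B$ has two distinct positive eigenvalues. Their eigenvectors are $(0,1)$, $(p,1)$ and $(1,0)$, $(q,r)$, which are pairwise nonparallel. By ping-pong, high powers of $A$ and $B$ generate a Schottky group. It is free of rank two, and each of its nonidentity elements has eigenvalues of different moduli.

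In the commutator subgroup of this free group, choose $g_1,g_2$ generating a free group of rank two. Regard them as elements of $\Gamma\cap SL_2(\mathcal R)$. Take $w$ from (F1) with ε = 1/4, and set

$$\tau_0=\operatorname{tr}w(g_1,g_2)-2.$$

Then $\tau_0(\bar\beta)\ne0$. Also $\tau_0(0)=0$, since $B=I$ at β = 0.

Let $\kappa_v(h)\ge1$ be the ratio of the absolute values of the eigenvalues of $h\in\Gamma$. Suppose that $\kappa_v(A)$, $\kappa_v(B)$, and $\kappa_v(AB)$ are at most κ. Then $|1-p|_v^{\pm1}$ and $|1-r|_v^{\pm1}$ are at most κ, and the eigenvalues of $AB$ have absolute value at most $\kappa^{3/2}$. Since $q=\operatorname{tr}(AB)-(1-p)-(1-r)$, we get

$$H\le\kappa^2\ \text{ at ultrametric places},\qquad H\le4\kappa^2\ \text{ at places }|\chi(\cdot)|.\tag{A.2}$$

Identify the homomorphisms χ with a closed subset of $\mathbb C^5$ through their values on the generators. Each $\kappa_\chi(h)$ is continuous in χ.

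If $\kappa_\chi(h)=1$ for all $h\in\Gamma$, then (F2) applies. After conjugation, $\chi(g_1)$ and $\chi(g_2)$ are either both in $SU(2)$ or both upper triangular. In the second case they are unipotent, being products of commutators. In either case $|\chi(\tau_0)|<1$.

By Eq. (A.2) and the finite intersection property, there is therefore a finite list $h_1,\dots,h_J\in\Gamma$, including $A$, $B$, and $AB$, such that $|\chi(\tau_0)|<1$ throughout the compact set

$$\mathcal K=\{\chi:\kappa_\chi(h_j)=1\text{ for all }j\}.$$

*Step 2: the choice of τ.* At $\bar\beta$, the free group $\langle g_1,g_2\rangle$ is Zariski dense in $SL_2$, because proper algebraic subgroups of $SL_2$ are virtually solvable. It is therefore not covered by finitely many proper linear subspaces of the 2 × 2 matrices. So we can choose, one element at a time, a subset $S$ of size $600J$ in which any four matrices are linearly independent.

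Let $\Delta\in\mathcal R\setminus\{0\}$ be the product of the corresponding 4 × 4 determinants. Put $\tau=\Delta\tau_0^k$, with $k\ge1$ so large that $|\chi(2\tau)|<1$ on $\mathcal K$.

Let $\kappa=\max_j\kappa_v(h_j)$. The set of χ with $\kappa\le2$ and $|\chi(2\tau)|\ge1$ is compact and misses $\mathcal K$. Hence κ is bounded away from 1 on $\{|\chi(2\tau)|\ge1\}$. Together with Eq. (A.2), this gives a constant $c>0$ such that

$$\max_j\kappa_v(h_j)\ge H^c\tag{A.3}$$

at every place allowed in the lemma. Here we use that raising a place to a positive power preserves Eq. (A.3).

*Step 3: the choice of σ.* Fix a place allowed in the lemma. The constants below do not depend on it. We have $|\tau|_v\ge H^{-1}$. Each of the 4 × 4 determinants divides τ, so by Eq. (A.1) its absolute value is at least $H^{-C}$. By Cramer's rule, each matrix unit $E_{ij}$ is a combination of any four members of $S$, with coefficients of absolute value at most $H^{C'}$.

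For any matrix $M$ and vector ξ, we have $\max_{i,j}\|ME_{ij}\xi\|_v=\|M\|_v\|\xi\|_v$. It follows that

$$\|Ms\xi\|_v\ge H^{-C''}\|M\|_v\|\xi\|_v\quad\text{for all but at most three }s\in S.\tag{A.4}$$

The same holds for $S^{-1}$, since inversion in $SL_2$ only permutes entries and changes signs.

Let $M_{2j-1}=h_j^\ell$ and $M_{2j}=h_j^{-\ell}$. Draw $s_0,\dots,s_{2J}$ independently and uniformly from $S$, and put

$$g=s_0M_1s_1M_2\cdots M_{2J}s_{2J}.$$

Then $\det g=1$. Apply Eq. (A.4) successively from the right, and use Eq. (A.1) to bound $s_0^{-1}$. With probability at least $1-6J/|S|=0.99$,

$$\|g\xi\|_v\ge H^{-C_1}\|\xi\|_v\prod_j\|h_j^\ell\|_v\|h_j^{-\ell}\|_v,$$

where $C_1$ does not depend on ℓ. Since $\|h^\ell\|_v\|h^{-\ell}\|_v\ge H^{-2}\kappa_v(h)^\ell$, Eq. (A.3) bounds the right side below by $H^{c\ell-C_1-2J}\|\xi\|_v$. The same argument applies to $g^{-1}$. Choose ℓ so that the exponent exceeds 2 in both cases, and let σ be the average of the laws of $g$ and $g^{-1}$. □

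The next lemma converts expansion at places into a statement about real numbers modulo 1. Call a real number *near* if its distance from the integers is at most 1/4, and call a vector near if both coordinates are. If $t$ and $2t$ are near, then $t$ is within 1/8 of an integer. Consequently,

$$t,\ 2t,\ t',\ 2t'\ \text{near}\quad\Longrightarrow\quad t\pm t'\ \text{near}.\tag{A.5}$$

Let $f_1,\dots,f_N$ list the distinct elements among 2, τ, 2τ, the five generators of $\mathcal R$, and the entries of $g$ and $gh^{-1}$ for $g,h$ in the support of σ. Write $f^\gamma=\prod_if_i^{\gamma_i}$, and let $|\gamma|$ be the Euclidean norm.

Given an integer $\rho\ge1$, a *multiplier* is an expression

$$\tau^{k_1}(2\tau)^{k_2}f^\gamma,\qquad k_1,k_2\in\mathbb Z_{\ge0},\quad\gamma\in\mathbb Z_{\ge0}^N,\quad|\gamma|\le\rho.$$

Its *label* is $(k_1+k_2,|\gamma|)$, and labels are ordered lexicographically. For $\beta\in(0,\bar\beta]$ and $\zeta\in\mathbb R^2$, let $\Phi(\zeta)$ be the least label of a multiplier whose product with ζ, evaluated at β, is not near. If there is none, put $\Phi(\zeta)=\infty$.

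**Lemma A.2.** *There is ρ such that, for all $\beta\in(0,\bar\beta]$ and all ζ for which $\Phi(\zeta)$ is finite with first entry at least ρ,*

$$\sigma\{g:\Phi(g\zeta)<\Phi(\zeta)\}\ge2/3.$$

**Proof.** Suppose that each ρ has a counterexample $(\beta_\rho,\zeta_\rho)$. I construct a place that contradicts Lemma A.1.

*Step 1: a limiting direction.* Choose a multiplier attaining $\Phi(\zeta_\rho)$, and let

$$\zeta^*_\rho=\tau^{k_1}(2\tau)^{k_2}f^\gamma\zeta_\rho.$$

This vector is not near. We have $|\gamma|>\rho-1$, since otherwise one factor τ or 2τ could be absorbed into $f^\gamma$, lowering the label. Pass to a subsequence along which:

- $\gamma/|\gamma|$ converges to a unit vector $w$ with nonnegative entries;
- one of $k_1,k_2$ tends to infinity, and call its base (τ or 2τ) $\tau_*$;
- the set $W=\{g\in\operatorname{supp}\sigma:\Phi(g\zeta_\rho)\ge\Phi(\zeta_\rho)\}$ is constant, with $\sigma(W)>1/3$.

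Write $w(f_i)=w_i$. Let $\mathcal R'$ be obtained from $\mathcal R$ by inverting $\tau_*$ and those $f_i$ with $w_i>0$. For large ρ, these elements occur in the chosen multiplier, and so do not vanish at $\beta_\rho$. After discarding finitely many terms, $\mathcal R'$ thus acts on real sequences $t=(t_\rho)$ by evaluation at $\beta_\rho$.

A *monomial* is a formal expression $m=\tau_*^{-j}f^\eta$, where $j\ge0$, $\eta\in\mathbb Z^N$, and $\eta_i\ge0$ whenever $w_i=0$. Its *weight* is $w\cdot\eta$. Define

$$\deg t=\inf\{s\in\mathbb R:\ mt\text{ is eventually near for every monomial }m\text{ of weight}<-s\},$$

with values in $[-\infty,\infty]$. The degree of a sequence of vectors is the larger of the degrees of its coordinates. The definition and Eq. (A.5) give

$$\deg(mt)\le\deg t+\operatorname{weight}(m),\qquad \deg(t\pm t')\le\max(\deg t,\deg t')+w(2).\tag{A.6}$$

If $m$ has negative weight, then eventually $\gamma+\eta\ge0$ and

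$$|\gamma+\eta|^2=|\gamma|^2+2|\gamma|(w\cdot\eta+o(1))+|\eta|^2<|\gamma|^2.$$

So $m$ times the chosen multiplier is eventually a multiplier with a smaller label. By the definitions of Φ and $W$, the vectors $m\zeta^*$ and $mg\zeta^*$, for $g\in W$, are eventually near. Since $\zeta^*$ itself is never near,

$$\deg\zeta^*=0,\qquad \deg(g\zeta^*)\le0\quad(g\in W).\tag{A.7}$$

*Step 2: a place.* For $f\in\mathcal R'$, put

$$\|f\|=\inf\{2^s:\deg(ft)\le\deg t+s\text{ for all sequences }t\}.$$

This is submultiplicative, and $\|1\|=1$ by Eq. (A.7). Since $w(2)\le1$, Eq. (A.6) gives $\|m\|\le2^{\operatorname{weight}(m)}$ and $\|f\pm f'\|\le2\max(\|f\|,\|f'\|)$. Monomials generate $\mathcal R'$ additively, so $\|\cdot\|$ is finite.

By repeated halving, a sum of $k$ terms has norm at most $2k$ times the largest norm of a term. Hence

$$\|(f+f')^k\|\le4(k+1)\max_i\binom ki\|f^i\|\,\|f'^{\,k-i}\|.$$

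Taking $k$th roots shows that $f\mapsto\lim_k\|f^k\|^{1/k}$ satisfies the triangle inequality. It is therefore a submultiplicative seminorm, and (F3) gives a multiplicative seminorm $|\cdot|_v\le\|\cdot\|$ on $\mathcal R'$.

Applying this bound to $\tau_*^{-1}$, to each $f_i$, and to $f_i^{-1}$ when $w_i>0$, we obtain

$$|\tau_*|_v\ge1,\qquad \max(1,|f_i|_v)=2^{w_i}\quad(1\le i\le N).\tag{A.8}$$

Some $w_i$ is positive, so $H>1$ by Eq. (A.1). Thus Lemma A.1 applies to the restriction of $v$ to $\mathcal R$.

*Step 3: the contradiction.* Let $g,h\in W$. Each entry $D$ of $gh^{-1}$ equals $\pm\det M$, where $M$ consists of one row of $g$ and one row of $h$. By Eq. (A.7), $\deg(M\zeta^*)\le0$. The identity $(\det M)\zeta^*=\operatorname{adj}(M)M\zeta^*$ and Eq. (A.6) give

$$\deg(D\zeta^*)\le w(2)+\max\{w(f):f\text{ is an entry of }g\text{ or }h\}.$$

If $w(D)>0$, then $D^{-1}$ is a monomial, so $0=\deg\zeta^*\le\deg(D\zeta^*)-w(D)$. Thus $w(D)$ is at most the right side of the last display, and this is also true if $w(D)=0$. By Eq. (A.8),

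$$\|gh^{-1}\|_v\le H\max(1,\|g\|_v,\|h\|_v)\le H^2\max(\|g\|_v,\|h\|_v),\tag{A.9}$$

where the last step uses $1=|\det g|_v\le H\|g\|_v^2$.

Now draw $g$ and $h$ independently from σ. Apply Lemma A.1 to a largest column of $h^{-1}$. Inversion preserves $\|\cdot\|_v$ on $SL_2$, so $\|gh^{-1}\|_v>H^2\|h\|_v$ with probability at least 0.99. Exchanging $g$ and $h$ gives $\|gh^{-1}\|_v>H^2\|g\|_v$ with probability at least 0.99. Thus Eq. (A.9) holds with probability at most 0.02. But it holds on $W\times W$, which has probability greater than 1/9. □

**Proof of Proposition 3.** Hypothesis (i) extends to each fixed element of Γ. Let $\mathcal M$ be the set of row vectors $(f,f')\in\mathcal R^2$ for which $fx+f'y$ tends to zero modulo 1 in probability. It is an additive group, it contains $(0,1)$ by (ii), and it is closed under right multiplication by Γ by (i).

Multiplying by $A^{\pm1}$ and $B^{\pm1}$ and subtracting, we see that:

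- if $(0,f)\in\mathcal M$, then $(f,0)$ and $(0,(1-r)^{\pm1}f)$ are in $\mathcal M$;
- if $(f,0)\in\mathcal M$, then $(0,qf)$ and $((1-p)^{\pm1}f,0)$ are in $\mathcal M$.

So $\mathcal M$ contains $(f,0)$ and $(0,f)$ for $f=q^k(1-p)^i(1-r)^j$, with $k\ge1$ and $i,j\in\mathbb Z$. Put $\zeta=(qx,qy)$. Then for every fixed $f\in\mathcal R$, the vector $f\zeta$ is near with probability tending to one. The law of ζ also satisfies (i).

Fix ρ from Lemma A.2, and let $\theta=\nu_\beta\{\Phi(\zeta)<\infty\}$. Only finitely many multipliers have $k_1+k_2<\rho$, so the probability that $\Phi(\zeta)$ has first entry below ρ tends to zero. Draw $g$ from σ, independently of ζ. Lemma A.2 gives

$$\Pr\{\Phi(g\zeta)<\Phi(\zeta)<\infty\}\ge\tfrac23\theta-o(1),\qquad \Pr\{\Phi(\zeta)<\Phi(g\zeta)<\infty\}\le\tfrac13\theta+o(1).$$

By (i) and the symmetry of σ, the substitution $(\zeta,g)\mapsto(g\zeta,g^{-1})$ shows that these two probabilities differ by $o(1)$. Hence θ → 0.

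Finally, suppose that $|y|>\exp(\beta^{-1/2})$, with β small. Since τ is a nonzero rational function vanishing at zero, $\beta^C\le|\tau|\le1/2$. Let $k$ be least with $|\tau^kqy|\le1/4$. Then $k\ge c\beta^{-1/2}/\log(1/\beta)$ and $|\tau^kqy|>|\tau|/4$. So there is an integer $j$ with $1\le j\le1+\log_2(1/|\tau|)\le k$ such that

$$1/4<|\tau^{k-j}(2\tau)^jqy|\le1/2.$$

This number is not near, and so $\Phi(\zeta)<\infty$. Therefore $\nu_\beta\{|y|>\exp(\beta^{-1/2})\}\le\theta\to0$. □
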